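# Quantization of the $L_1$ Ball for Distributed Mean Estimation under an Unknown Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether users in distributed mean estimation need to know the norm in which the error will be measured. For inputs in the $L_1$ ball and messages of $R$ bits per dimension, we compare one fixed set of encoders, under every symmetric norm, with the best protocol designed for that norm. When $R$ is bounded away from zero, the type-based quantizer of Suresh Babu, Kumar and Vatedka is within a constant factor of optimal for all these norms at once. As $R\to0$, no encoder has this property. For many users, we show that the smallest achievable ratio of mean squared errors is $\Theta(\log\log(1/R))$. The lower bound allows bias, shared randomness and a server that knows the norm. The matching scheme uses none of these.

## 1 INTRODUCTION

In distributed mean estimation (DME), each of $n$ users describes a $d$-dimensional vector with $b=dR$ bits, and a server estimates the average. Quantizers for this task are usually designed for the Euclidean error. An average of histograms, however, has many uses. One application needs it in total variation, another needs every entry to be accurate, and a third is sensitive to the $L$ largest errors. The messages are often collected before the application is chosen.

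Suresh Babu et al. (2025) quantize the $L_1$ ball by unbiased rounding to a signed type. Their analysis is Euclidean, but their construction is not tied to any loss. This suggests a question: *can one set of messages be nearly optimal for every loss?* We take the losses to be all norms that are invariant under permutations and sign changes of the coordinates, which are the symmetries of the $L_1$ ball.

Our contributions are the following.

- At rates bounded away from zero, we determine the minimax error up to constants for every symmetric norm and every $n$. The type quantizer attains it for all norms simultaneously.
- At low rates, we show that every choice of encoders loses a factor $\Omega(\log\log(1/R))$ in some symmetric norm.
- We give an unbiased polynomial-time scheme without shared randomness that loses only $O(\log\log(1/R))$ in every symmetric norm.

The low-rate results assume that $b\ge\log^2 d$ and that $n$ is sufficiently large in terms of $d$ and $b$. We do not determine the low-rate answer for small $n$.

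The double logarithm has a simple source. A user can name about $b/\kappa$ coordinates by hash values that cost $\kappa$ bits each. Short hashes reduce the sampling noise and long hashes reduce the collision noise. Different norms call for different $\kappa$ between $1$ and $\log(1/R)$, and there are $\log\log(1/R)$ dyadic choices. Our converse shows that these choices must be paid for separately.

## 2 PRIOR WORKS

Worst-case DME was studied by Suresh et al. (2017) under Euclidean loss. The closest work to ours is Suresh Babu et al. (2025), who prove that their quantizer has order-optimal Euclidean error at constant rates. Mayekar and Tyagi (2020) also transmit types, as one of several quantizers for optimization in $\ell_p$ spaces. Acharya et al. (2020) prove communication lower bounds for statistical estimation under $\ell_p$ losses. Li et al. (2019) treat mean estimation in symmetric norms with statistical queries. In these works the norm is fixed in advance.

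Harbuzova et al. (2026) study a different kind of universality. They quantize a single Gaussian vector under a Hilbert norm known to the encoder but not to the decoder, and show that this costs at most $0.11$ bit per dimension. In our problem it is the encoders that do not know the norm. We are not aware of an earlier bound on this cost for DME. Table 1 summarizes our results.

Several of our tools are known. The low-rate quantizer combines residual sampling (Liu and Chen, 1998) with CountSketch (Charikar et al., 2002). The idea of hashing sampled counts one binary digit at a time comes from the Bloom filter scheme of Huang et al. (2011). The converse telescopes over nested side information, as in Heegard and Berger (1985), and bounds the Fisher information of messages, as in Barnes et al. (2020).

**Table 1:** Largest ratio, over symmetric norms, between the MSE and the optimal MSE for that norm, for large $n$. All entries are proved here.

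| Encoders | $R=\Omega(1)$ | $R\to0$ |
|---|---|---|
| Type quantizer | $\Theta(1)$ | $\Omega\big(\log\frac1R/\log\log\frac1R\big)$ |
| Best possible | $\Theta(1)$ | $\Theta\big(\log\log\frac1R\big)$ |

## 3 NOTATION

We write $\log$ for the binary logarithm, $\{a\}$ for the fractional part of $a$, and $\odot$ for the componentwise product. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The unit $L_1$ ball of $\mathbb R^d$ is $\mathcal B_{L_1}$, and $g$ is a standard Gaussian vector.

Throughout, $\|\cdot\|$ is a *symmetric* norm, meaning that it is invariant under permutations and sign changes. We normalize it by $\|e_1\|=1$. Such a norm is nondecreasing in each $|x_j|$ and is at most $\|x\|_1$. An example is $N_L(x)$, the Euclidean norm of the $L$ entries of $x$ that are largest in absolute value.

For a positive semidefinite matrix $\Sigma$, put
$$\gamma(\Sigma)=\mathbb E\|\Sigma^{1/2}g\|^2 .$$
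By Jensen's inequality, $\Sigma\preceq\Sigma'$ implies $\gamma(\Sigma)\le\gamma(\Sigma')$. For a nonnegative vector $v$ we write $\gamma(v)=\gamma(\operatorname{diag}v)$. Scalar functions act on vectors entrywise.

## 4 DISTRIBUTED MEAN ESTIMATION WITH AN UNKNOWN LOSS

User $i$ holds $x(i)\in\mathcal B_{L_1}$ and sends one message $M_i\in\{0,1\}^b$. The message may depend on $x(i)$ and on private and shared randomness. Different users may use different encoders, and $\mathcal E$ denotes the collection of all $n$ encoders. A server $\mathcal S$ is any rule that computes an estimate $\hat\mu$ of $\mu=\frac1n\sum_i x(i)$ from the messages and the shared randomness. Define
$$\mathrm{MSE}(\mathcal E,\mathcal S,\|\cdot\|)=\sup_{x(1),\dots,x(n)\in\mathcal B_{L_1}}\mathbb E\|\hat\mu-\mu\|^2,\qquad \mathrm{OPT}(\|\cdot\|)=\inf_{\mathcal E,\mathcal S}\mathrm{MSE}(\mathcal E,\mathcal S,\|\cdot\|).$$
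The *price of not knowing the loss* is
$$P_n(d,b)=\inf_{\mathcal E}\ \sup_{\|\cdot\|}\ \inf_{\mathcal S}\ \frac{\mathrm{MSE}(\mathcal E,\mathcal S,\|\cdot\|)}{\mathrm{OPT}(\|\cdot\|)}\ \ge 1 .$$

By the *type quantizer* with parameter $m$ we mean the quantizer of Suresh Babu et al. (2025), applied to $(x,1-\|x\|_1)$, with the last coordinate discarded. This avoids sending the norm as a real number. Its output is $z/m$, where $z\in\mathbb Z^d$, $\|z\|_1\le m$, $\mathbb Ez=mx$, and each $z_j$ is the floor or ceiling of $mx_j$.

At most $2^{\min(m,B)}\binom{m+B}{m}$ points of $\mathbb Z^B$ have $L_1$ norm at most $m$. The logarithm of this number is at most
$$\min\Big\{m\log\big(2e(1+B/m)\big),\ B\log\big(2e(1+m/B)\big)\Big\}.\tag{1}$$
These points can be indexed in time $\mathrm{poly}(m,B)$ by enumerative coding (Cover, 1973).

## 5 OUR SOLUTION AND MAIN RESULTS

Let $\Lambda=\log\log(4+1/R)$. Our main result is the following.

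**Theorem 5.1.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, $b\ge\log^2d$ and $n\ge n_0(d,b)$,*
$$P_n(d,b)\asymp\Lambda .$$
*The upper bound is attained by an unbiased scheme that uses no shared randomness and whose server does not depend on the norm.*

We treat high and low rates separately.

**Theorem 5.2.** *Fix $R_0>0$. Let $R\ge R_0$, $d\ge d_0(R_0)$ and $n\ge1$, and define $w\in\mathbb R^d$ by $w_k=\min\{1,\sqrt{\ln(ed/k)/n}\}$. For every symmetric norm,*
$$\frac{1}{64e^2}\,\frac{\|w\|^2}{4^Rd^2}\ \le\ \mathrm{OPT}(\|\cdot\|)\ \le\ C(R_0)\,\frac{\|w\|^2}{4^Rd^2}.$$
*The upper bound is attained by averaging the outputs of the type quantizer, with $m$ independent of the norm.*

For low rates, define
$$\eta(\pi)=\begin{cases}\pi\ln(e/\pi),&0\le\pi\le1,\\ 1,&\pi\ge1,\end{cases}\qquad \varphi(t)=\frac{\eta(bt)}{b^2},\qquad \Gamma=\max_{\nu\ge0,\ \|\nu\|_1\le1}\gamma(\varphi(\nu)).$$
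The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. The quantity $\Gamma$ depends on the norm, and taking $\nu=e_1$ shows that $\Gamma\ge b^{-2}$.

**Theorem 5.3.** *There is an absolute constant $R_0>0$ such that the following hold whenever $\log^2d\le b\le R_0d$ and $n\ge n_0(d,b)$.*

*(a) Algorithm 2 is unbiased and has $\mathrm{MSE}\lesssim\Lambda\Gamma/n$ in every symmetric norm.*

*(b) Every symmetric norm has $\mathrm{OPT}(\|\cdot\|)\gtrsim\Gamma/n$.*

*(c) For every $\mathcal E$ there is an $L$ such that $\mathrm{MSE}(\mathcal E,\mathcal S,N_L)\gtrsim\Lambda\cdot\mathrm{OPT}(N_L)$ for every $\mathcal S$.*

Theorem 5.3 gives Theorem 5.1 for $R\le R_0$. For $R\ge R_0$ we have $\Lambda\asymp1$, and Theorem 5.2 applies. We prove Theorem 5.2 in the supplementary material and Theorem 5.3 below.

In the rest of this section $D=d/b=1/R$. We take $R_0$ small enough that $D$, and hence $d$, exceeds any absolute constant we need. The term $o(1)$ refers to $n\to\infty$ with $d,b$ fixed, uniformly over inputs, protocols and norms. We use the following form of the central limit theorem, also proved in the supplementary material.

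**Lemma 5.1.** *Fix $d$ and $A$. Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be independent and centered, with $\|\xi_i\|_2\le A$, and let $\bar\Sigma=\frac1n\sum_i\operatorname{Cov}\xi_i$. Then, uniformly over such vectors and over symmetric norms,*
$$\mathbb E\Big\|n^{-1/2}\sum_i\xi_i\Big\|^2=\gamma(\bar\Sigma)+o(1).$$

### 5.1 Hashed Types

> **Algorithm 1: The quantizer $Q(m,K)$.** Here $m\ge1$ and $K\ge2$ are powers of two.
>
> **Encoder**, on input $x\in\mathcal B_{L_1}$:
> 1. Let $m'=m-\sum_j\lfloor m|x_j|\rfloor$. Make $m'$ independent draws, each equal to $j$ with probability $\{m|x_j|\}/m'$ and void with the remaining probability. Set $z_j=\operatorname{sgn}(x_j)\big(\lfloor m|x_j|\rfloor+\text{number of draws equal to }j\big)$.
> 2. Expand each $|z_j|$ in binary to write $z=\sum_{r=0}^{\log m}2^rz^r$, with $z^r\in\{0,\pm1\}^d$.
> 3. Draw 4-wise independent uniform signs $\sigma_1,\dots,\sigma_d$. Independently, draw $d$ pairwise independent uniform strings of $\log(m^3K)$ bits. Let $h_r(j)$ be the first $\log B_r$ bits of the $j$th string, where $B_r=mK4^r$.
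> 4. Send the seeds of step 3 and, for each $r$, the vector $y^r\in\mathbb Z^{B_r}$ with entries $y^r_u=\sum_{j:h_r(j)=u}\sigma_jz^r_j$.
>
> **Decoder:** output $\hat x_j=\frac{\sigma_j}{m}\sum_r2^ry^r_{h_r(j)}$.

**Lemma 5.2.** *The quantizer $Q(m,K)$ uses at most $16m\log K+O(\log(dmK))$ bits. It is unbiased, and*
$$\operatorname{Cov}\hat x\preceq\operatorname{diag}\big(v_{m,K}(|x_j|)\big),\qquad v_{m,K}(t)=\min\Big\{\frac tm,\frac1{m^2}\Big\}+\frac{24}{Km^2}.$$

*Proof.* We have $\|z\|_1\le m$, so $\|y^r\|_1\le\|z^r\|_1\le m2^{-r}$. By (1), $y^r$ takes at most $m2^{-r}(\log K+3r+4)$ bits. The sum over $r$ is at most $m(2\log K+14)\le16m\log K$. The usual polynomial hash families have seeds of $O(\log(dmK))$ bits.

Step 1 gives $\mathbb Ez=mx$. Each draw contributes a signed unit vector or zero, so its second moment matrix is diagonal. Hence $\operatorname{Cov}z\preceq\operatorname{diag}(\{m|x_j|\})$, which accounts for the first term of $v_{m,K}$.

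Now condition on $z$ and put $\zeta^r_j=\sigma_jy^r_{h_r(j)}-z^r_j$. For a Euclidean unit vector $a$,
$$\langle a,\zeta^r\rangle=\sum_{j<j'}\sigma_j\sigma_{j'}\,(a_jz^r_{j'}+a_{j'}z^r_j)\,\mathbb 1\{h_r(j)=h_r(j')\}.$$
The products $\sigma_j\sigma_{j'}$ are centered and orthonormal. So this sum is centered, with second moment at most $2\|z^r\|_2^2/B_r\le2/(K8^r)$. By Minkowski's inequality, $\sum_r2^r\langle a,\zeta^r\rangle$ has second moment at most $\frac2K(\sum_r2^{-r/2})^2\le24/K$. Since $m\hat x=z+\sum_r2^r\zeta^r$, the lemma follows. □

### 5.2 One Scheme for All Norms

Let $J=\lceil\log(3\log D)\rceil\asymp\Lambda$ and $K_\ell=2^{2^\ell}$. Let $m_0$ be the largest power of two not exceeding $b/64$. For $1\le\ell\le J$, let $m_\ell$ be the largest power of two not exceeding $b/(64J2^\ell)$. All $m_\ell$ are at least $1$, because $b\ge\log^2d$ and $d$ is large. Write $v_\ell=v_{m_\ell,K_\ell}$.

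> **Algorithm 2: DME for an unknown loss.**
>
> **User $i$:** send independent encodings of $x(i)$ by $Q(m_\ell,K_\ell)$, for $\ell=0,\dots,J$. Also send an independent *pilot*, equal to $j$ with probability $|x_j(i)|$ and void with the remaining probability.
>
> **Server:** let $\hat\nu_j$ be the fraction of users whose pilot is $j$, and choose $\ell(j)$ to minimize $v_\ell(\hat\nu_j)$. Let $\hat\mu_j$ be the average over users of the $j$th coordinate decoded at level $\ell(j)$.

The vectors $y^r$ take at most $b/4$ bits at level $0$, and at most $b/4$ bits at all other levels together. Since $K_J\le D^6$, the seeds and the pilot take $O(\log d\,\log\log d)\le b/2$ bits. Encoding and decoding take $\mathrm{poly}(d)$ time per user.

**Lemma 5.3.** *For all $t\ge0$, we have $\min_\ell v_\ell(t)\lesssim J\,\varphi(\max\{t,1/d\})$.*

*Proof.* By monotonicity we may assume $t\ge1/d$, so that $\pi=bt\ge1/D$. If $\pi\ge1/J$, then $\eta(\pi)\ge1/J$ and $v_0(t)\lesssim b^{-2}\le J\varphi(t)$.

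Otherwise $\pi<1/J\le1/2$. Take the least $\ell$ with $2^\ell\ge3\log(1/\pi)$. Then $1\le\ell\le J$, $2^\ell\le6\log(1/\pi)$ and $K_\ell\ge\pi^{-3}$. Therefore
$$b^2v_\ell(t)\lesssim\pi J2^\ell+J^24^\ell\pi^3=J\pi2^\ell\big(1+J\pi\cdot2^\ell\pi\big)\lesssim J\eta(\pi).\qquad\square$$

*Proof of Theorem 5.3(a).* Fix the inputs, put $\nu_j=\frac1n\sum_i|x_j(i)|$, and condition on the pilots. Then $\hat\mu-\mu=\frac1n\sum_i\xi_i$, where the $\xi_i$ are independent, centered, and bounded in terms of $d$ and $b$. In particular, the scheme is unbiased.

Different levels are independent, and each $v_\ell$ is concave. So Lemma 5.2 gives $\bar\Sigma\preceq\operatorname{diag}(v_{\ell(j)}(\nu_j))$. Each $v_\ell$ is also 1-Lipschitz, and hence
$$v_{\ell(j)}(\nu_j)\le\min_\ell v_\ell(\nu_j)+2|\hat\nu_j-\nu_j| .$$
Since $\mathbb E\|\hat\nu-\nu\|_2^2\le1/n$, the event $\|\hat\nu-\nu\|_\infty\le\varphi(1/d)$ has probability $1-o(1)$.

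Put $\nu'_j=\frac12\max\{\nu_j,1/d\}$, so that $\|\nu'\|_1\le1$. On the event above, Lemma 5.3 and the inequality $\varphi(2t)\le2\varphi(t)$ give $\gamma(\bar\Sigma)\lesssim J\gamma(\varphi(\nu'))\le J\Gamma$. Off the event, $\gamma(\bar\Sigma)$ is bounded in terms of $d$ and $b$. Lemma 5.1 now gives $n\,\mathbb E\|\hat\mu-\mu\|^2\lesssim J\Gamma+o(1)$. The last term is absorbed because $\Gamma\ge b^{-2}$. □

### 5.3 Lower Bound for a Known Norm

The errors of an arbitrary protocol may be correlated across coordinates. The next lemma limits what such correlations can gain.

**Lemma 5.4.** *Let $L$ be even, and let $G\in\mathbb R^L$ be a centered Gaussian vector with covariance $\Sigma\preceq vI$ and $\operatorname{tr}\Sigma\ge3vL/4$. If $F:\mathbb R^L\to[0,\infty)$ is convex and invariant under permutations and sign changes, then $\mathbb EF(G)\ge\mathbb EF(\sqrt v\,g/4)$.*

*Proof.* Conditioning on one coordinate subtracts from the covariance a matrix of rank at most one that is dominated by $vI$. So it lowers the trace by at most $v$. After fewer than $L/2$ such steps, some coordinate still has conditional variance at least $v/4$. We may therefore order the coordinates so that $\tau_j^2=\operatorname{Var}(G_j\mid G_1,\dots,G_{j-1})\ge v/4$ for $j\le L/2$.

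Write $G_j=\mathbb E[G_j\mid G_1,\dots,G_{j-1}]+\tau_jg_j$. With the other coordinates fixed, the function $a\mapsto\mathbb EF(\dots,a+\tau_jg_j,\dots)$ is even and convex, so it is smallest at $a=0$. Removing the conditional means in the order $j=L,\dots,1$ gives $\mathbb EF(G)\ge\mathbb EF(\tau\odot g)$. The right side is convex and permutation invariant in $\tau$. It therefore does not increase when every $\tau_j$ is replaced by the average of the $\tau_j$, which is at least $\sqrt v/4$. □

*Proof of Theorem 5.3(b).* Let $\nu$ attain $\Gamma$, with $\nu_1\ge\dots\ge\nu_d$.

**The inputs.** Let $b'\in[b,2b)$ be a power of two. Put $L_r=2^{r+11}b'$ and $I_r=\{L_r,\dots,2L_r-1\}$, for all $r\ge0$ such that $I_r\subseteq[d]$. Define
$$\alpha_r=L_r\nu_{L_r}+2^{-r}.$$
The intervals $(L_r/2,L_r]$ are disjoint, so $\sum_r\alpha_r\le4$. Assign $n_r=\lfloor n\alpha_r/4\rfloor$ users to group $r$. For large $n$ we have $n_r\ge n\alpha_r/8$. The remaining users hold $0$.

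Let $s_r$ be the power of two in $[8b'/(r+1),\,16b'/(r+1))$. It satisfies $1\le s_r\le8b'$. Split $I_r$ into $s=s_r$ cells of size $K=L_r/s\ge2^{r+8}$. Then $\log K\ge8$ and $s\log K\ge8b$. Each user in group $r$ independently picks a uniform position $u_t$ in each cell $t$ and holds $x=\frac1s\sum_te_{u_t}$.

**One user.** Fix the shared randomness. Let $M$ be the message of such a user and $\xi=x-\mathbb E[x\mid M]$. On $I_r$ we have
$$\operatorname{Cov}\xi\preceq\operatorname{Cov}x\preceq\frac1{sL_r}I.\tag{2}$$
Let $p_t$ be the posterior distribution of $u_t$, and let $q_t=\mathbb E\max_up_t(u)$. Fano's inequality gives $q_t\log K\le I(u_t;M)+1$. Independence of the $u_t$ gives $\sum_tI(u_t;M)\le b$. Thus $\sum_tq_t\le(b+s)/\log K\le s/4$, and
$$\operatorname{tr}\operatorname{Cov}\xi=\frac1{s^2}\sum_t\big(1-\mathbb E\|p_t\|_2^2\big)\ge\frac1{s^2}\sum_t(1-q_t)\ge\frac3{4s}.\tag{3}$$

**All users.** Let $\bar\mu=\mathbb E[\mu\mid M_1,\dots,M_n]$. Jensen's inequality gives $\mathbb E\|\hat\mu-\bar\mu\|^2\le\mathbb E\|\hat\mu-\mu\|^2$, and so $\mathbb E\|\mu-\bar\mu\|^2\le4\,\mathbb E\|\hat\mu-\mu\|^2$. The pairs $(x(i),M_i)$ are independent, so $\mu-\bar\mu=\frac1n\sum_i\xi_i$ with independent summands.

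The matrix $\bar\Sigma$ is block diagonal. By (2) and (3), its block on $I_r$ satisfies the hypotheses of Lemma 5.4 with $v=n_r/(ns_rL_r)$. Apply Lemma 5.1, and then Lemma 5.4 to one block at a time. This gives
$$n\,\mathbb E\|\hat\mu-\mu\|^2\gtrsim\gamma(\rho)-o(1),\tag{4}$$
where the vector $\rho$ equals $\rho^{(r)}=\alpha_r(r+1)/(bL_r)$ on $I_r$ and is zero outside the blocks. The bound is uniform, so it survives averaging over the shared randomness.

**Comparison with $\Gamma$.** We have $\nu_{L_r}\le\alpha_r/L_r$ and $2^{-2r-12}\le b\alpha_r/L_r\le1$. Hence, for every $j\ge L_r$,
$$\varphi(\nu_j)\le\frac{\alpha_r}{bL_r}\ln\frac{eL_r}{b\alpha_r}\lesssim\rho^{(r)}.$$
For $j<L_0$ we have $\varphi(\nu_j)\le b^{-2}\lesssim\rho^{(0)}$, because $\alpha_0\ge1$. The indices before $I_0$ fit into one copy of $I_0$, and the indices after the last block fit into two copies of that block.

So $\varphi(\nu)$ is a sum of four disjointly supported vectors, each dominated by a constant multiple of a permutation of $\rho$. The triangle inequality gives $\Gamma\lesssim\gamma(\rho)$. Together with (4) and $\Gamma\ge b^{-2}$, this proves the claim. □

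### 5.4 Lower Bound for an Unknown Norm

We first record what is achievable when the norm $N_L$ is known.

**Lemma 5.5.** *Let $K$ be a power of two with $\ln(eD)\le K\le D$, and let $L=bK$. For large $n$,*
$$\mathrm{OPT}(N_L)\lesssim\frac{\log K}{nb}.$$

*Proof.* Let $m$ be the largest power of two not exceeding $b/(96\log K)$. Each user applies $Q(m,K^3)$, which takes at most $b/2+O(\log d)\le b$ bits, and the server averages the outputs. With $\nu_j=\frac1n\sum_i|x_j(i)|$, Lemma 5.2 gives
$$\bar\Sigma\preceq\frac1m\operatorname{diag}\nu+\frac{24}{K^3m^2}I.$$
By Jensen's inequality, $\exp\big(\mathbb EN_L(g)^2/(4L)\big)\le\frac1L\sum_j\mathbb Ee^{g_j^2/4}=\sqrt2\,d/L$. Using $N_L\le\|\cdot\|_2$ for the first term, we obtain
$$\gamma(\bar\Sigma)\lesssim\frac1m+\frac{bK\ln(eD)}{K^3m^2}\lesssim\frac1m\Big(1+\frac{\log K}{K}\Big)\lesssim\frac{\log K}b .$$
Lemma 5.1 completes the proof. □

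This already shows that the type quantizer is not universal at low rates. It needs at least $\log\big(2^m\binom dm\big)$ bits, which forces $m\le b/\log D$. If all users hold the uniform distribution on the same $2m$ coordinates, its MSE in $N_L$ is $1/(2mn)$ for every $L\ge2m$. Taking $K\asymp\log D$ gives the ratio $\Omega(\log D/\log\log D)$ in Table 1.

For general encoders, we confine the inputs to a random set that is revealed to the server. A single input carries no information about the size of this set, so the encoders must prepare for every size.

*Proof of Theorem 5.3(c).* Let $J'=\lfloor\log\log D\rfloor\asymp\Lambda$ and, as before, $K_\ell=2^{2^\ell}$. For $J'/2<\ell\le J'$,
$$2^{\sqrt{(\log D)/2}}\le K_\ell\le D.\tag{5}$$
In particular, Lemma 5.5 applies to these $K_\ell$.

**Step 1: the encoders neglect some scale.** Fix disjoint sets $T^{J'}_1,\dots,T^{J'}_b\subseteq[d]$, each of size $K_{J'}$. Independently for each $t\in[b]$, draw a chain
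$$T_t^{J'}\supset T_t^{J'-1}\supset\dots\supset T_t^0\ni u_t .$$
Here $T_t^{\ell-1}$ is a uniform subset of $T_t^\ell$ of size $K_{\ell-1}$, and $u_t$ is uniform in $T_t^0$. Write $T^\ell=(T_t^\ell)_{t\in[b]}$. Given $T^\ell$, the $u_t$ are independent and uniform on the sets $T^\ell_t$.

Let $\Omega$ consist of the shared randomness and a uniformly random user index. Let $M$ be that user's message on the input $\frac1b\sum_te_{u_t}$, and put $H_\ell=H(M\mid T^\ell,\Omega)\in[0,b]$. Given $\Omega$, the variables $T^\ell,T^{\ell-1},M$ form a Markov chain. Given $(T^\ell,\Omega)$, the sets $T_t^{\ell-1}$ are independent. Therefore
$$H_\ell-H_{\ell-1}=I(M;T^{\ell-1}\mid T^\ell,\Omega)\ge\sum_tI(M;T_t^{\ell-1}\mid T^\ell,\Omega).\tag{6}$$

Let $\hat u_t$ be the most likely value of $u_t$ given $(M,T^\ell,\Omega)$. Put $q_{t,\ell}=\Pr(\hat u_t=u_t)$ and $q_\ell=\frac1b\sum_tq_{t,\ell}$. The event $\hat u_t\in T_t^{\ell-1}$ has probability at least $q_{t,\ell}$. If $M$ and $T_t^{\ell-1}$ were independent given $(T^\ell,\Omega)$, its probability would be $K_{\ell-1}/K_\ell=K_\ell^{-1/2}$.

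We apply the inequality $D_{\mathrm{KL}}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}2^f$ to these two laws, with $f$ equal to $2^\ell/4$ times the indicator of the event. It gives
$$I(M;T_t^{\ell-1}\mid T^\ell,\Omega)\ge\frac{2^\ell q_{t,\ell}}4-\log\big(1+K_\ell^{-1/4}\big).\tag{7}$$

The increments in (6) are nonnegative and sum to at most $b$. So some $\ell\in(J'/2,J']$ has $H_\ell-H_{\ell-1}\le2b/J'$. By (5), the logarithm in (7) is at most $1/J'$ for large $D$. For this $\ell$ we conclude that
$$q_\ell\le\bar q:=\frac{12}{2^\ell J'}.\tag{8}$$

**Step 2: the mean is hard to estimate at that scale.** Fix this $\ell$, which depends only on $\mathcal E$. Write $K=K_\ell$, $T=T^\ell$ and $L=bK$. Condition on $T$ and on the shared randomness.

Let $\theta=(\theta_t)_{t\in[b]}$, where $\theta_t$ is a probability vector on $T_t$. We regard $\theta$ as a vector in $\mathbb R^d$. It ranges over an affine space of dimension $p=b(K-1)$. Give it a smooth prior, with Fisher information of finite trace $I_0=I_0(b,K)$, supported on the set where
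$$e^{-1/b}\le K\theta_t(u)\le e^{1/b}\qquad\text{for all }t\text{ and }u\in T_t.$$
Given $\theta$, each user independently draws $u_t\sim\theta_t$ for all $t$ and holds $\frac1b\sum_te_{u_t}$.

For one user, the derivative of $\ln P_\theta(M_i)$ in $\theta_t(u)$ is $P_\theta(u_t=u\mid M_i)/\theta_t(u)$. The score is the orthogonal projection of this gradient onto the directions of the affine space. Hence the Fisher information matrix of $M_i$ satisfies
$$\operatorname{tr}\mathcal I_i(\theta)\le\sum_{t,u}\frac1{\theta_t(u)^2}\sum_y\frac{P_\theta(u_t=u,\,M_i=y)^2}{P_\theta(M_i=y)},$$
where $y$ ranges over messages of positive probability.

Let $P^\circ$ be the law obtained when every $\theta_t$ is uniform. On the support of the prior, the joint law of the user's input and message is pointwise within a factor $e$ of $P^\circ$. Also $\theta_t(u)^{-2}\le e^2K^2$. Therefore
$$\operatorname{tr}\mathcal I_i(\theta)\le e^5K^2\sum_t\mathbb E^\circ\max_uP^\circ(u_t=u\mid M_i).$$
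Summed over users and averaged over $T$ and the shared randomness, the right side equals $e^5K^2nb\,q_\ell$.

The multivariate van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{p^2}{\sum_i\mathbb E\operatorname{tr}\mathcal I_i(\theta)+I_0}.$$
Its regularity conditions hold because each message probability is a polynomial in $\theta$ that is either identically zero or positive on the support of the prior.

Let $\hat\mu_T$ be $\hat\mu$ with the entries outside $\bigcup_tT_t$ set to zero. Apply the inequality to the projection of $b\hat\mu_T$ onto the affine space, and remove the conditioning by Jensen's inequality. By (8), for large $n$,
$$\mathbb E\|\hat\mu_T-\theta/b\|_2^2\ge\frac{(K-1)^2}{e^5K^2nb\bar q+I_0}\ge\frac1{4e^5nb\bar q}.$$

Each input has conditional mean $\theta/b$ and squared Euclidean norm $1/b$, so $\mathbb E\|\mu-\theta/b\|_2^2\le1/(nb)$. The set $\bigcup_tT_t$ has $L$ elements and contains the support of $\mu$. Consequently
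$$\mathbb EN_L(\hat\mu-\mu)^2\ge\mathbb E\|\hat\mu_T-\mu\|_2^2\ge\frac1{nb}\Big(\frac1{8e^5\bar q}-1\Big)\gtrsim\frac{J'\log K}{nb},$$
where the last step uses that $\bar q$ is small when $D$ is large. The worst-case MSE is at least this average. By Lemma 5.5, it is $\gtrsim\Lambda\cdot\mathrm{OPT}(N_L)$. □

## References

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Brascamp, H. J., Lieb, E. H., and Luttinger, J. M. (1974). A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis*, 17.

Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. In *ICALP*.

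Cover, T. (1973). Enumerative source encoding. *IEEE Transactions on Information Theory*, 19.

Fan, K. (1951). Maximum properties and inequalities for the eigenvalues of completely continuous operators. *Proceedings of the National Academy of Sciences*, 37.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. (2026). Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

Heegard, C. and Berger, T. (1985). Rate distortion when side information may be absent. *IEEE Transactions on Information Theory*, 31.

Huang, Z., Yi, K., Liu, Y., and Chen, G. (2011). Optimal sampling algorithms for frequency estimation in distributed data. In *IEEE INFOCOM*.

Li, J., Nikolov, A., Razenshteyn, I., and Waingarten, E. (2019). On mean estimation for general norms with statistical queries. arXiv:1902.02459.

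Liu, J. S. and Chen, R. (1998). Sequential Monte Carlo methods for dynamic systems. *Journal of the American Statistical Association*, 93.

Mayekar, P. and Tyagi, H. (2020). Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

Rogers, C. A. (1957). A single integral inequality. *Journal of the London Mathematical Society*, 32.

Suresh, A. T., Yu, F. X., Kumar, S., and McMahan, H. B. (2017). Distributed mean estimation with limited communication. In *ICML*.

Suresh Babu, N., Kumar, R., and Vatedka, S. (2025). Unbiased quantization of the $L_1$ ball for distributed mean estimation. In *AISTATS*, PMLR 258.

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proof of Lemma 5.1

Suppose that the difference between the two sides stays bounded away from zero along a sequence of examples with $n\to\infty$. The norms are 1-Lipschitz with respect to $\|\cdot\|_1$, and the matrices $\bar\Sigma$ are bounded. We may therefore pass to a subsequence along which the norms converge locally uniformly and $\bar\Sigma\to\Sigma$.

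By Lindeberg's theorem, $n^{-1/2}\sum_i\xi_i$ converges in law to $\mathcal N(0,\Sigma)$. Its fourth moments are bounded in terms of $d$ and $A$, so the squared norms are uniformly integrable. Both sides then converge to $\gamma(\Sigma)$, computed in the limiting norm. This is a contradiction. □

### 6.2 Proof of Theorem 5.2

We write $x_1^*\ge\dots\ge x_d^*$ for the sorted absolute values of the entries of $x$, and $\operatorname{top}_k(x)=x_1^*+\dots+x_k^*$.

#### 6.2.1 Upper bound

For $R\ge4$, take $m=\lfloor d2^R/16\rfloor$. For $R_0\le R<4$, take $m=\lfloor\beta d\rfloor$, where $\beta=\beta(R_0)>0$ satisfies $\beta\log(2e(1+1/\beta))\le R_0$. By (1), the message fits in $dR$ bits. In both cases $m\ge c(R_0)\,d2^R$ once $d\ge1/\beta$.

Let $Z=mn(\hat\mu-\mu)$. Each $Z_j$ is a sum of $n$ independent centered variables, each confined to an interval of length one. Thus $|Z_j|\le n$, and Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_j}\le e^{\lambda^2n/8}$. Averaging over $\lambda\sim\mathcal N(0,2/n)$ gives $\mathbb Ee^{Z_j^2/n}\le\sqrt2$.

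Put $W=\frac1d\sum_je^{Z_j^2/n}\ge1$. Then
$$(Z_k^*)^2/n\le\ln(Wd/k)\le W\ln(ed/k),$$
so $Z_k^*\le n\sqrt W\,w_k$ for all $k$. Hence $\mathbb E\|\hat\mu-\mu\|^2\le\sqrt2\,\|w\|^2/m^2$, as required. No independence between coordinates was used. □

#### 6.2.2 Lower bound

Let $S$ be the sum of $n$ independent uniform vectors in $\{\pm1\}^d$.

**Lemma 6.1.** *Let $U_1,\dots,U_n$ be independent and uniform on bounded sets $A_i\subset\mathbb R^d$ of positive volume, and let $V=(\prod_i\operatorname{vol}A_i)^{1/(nd)}$. For every $c\in\mathbb R^d$,*
$$\mathbb E\Big\|\sum_iU_i-c\Big\|\ge\frac V{2e}\,\mathbb E\|S\|.$$

*Proof.* We use the rearrangement inequality of Rogers (1957) and Brascamp et al. (1974). For nonnegative functions $f_0,\dots,f_n$ on $\mathbb R$, it states that $\int f_0(t_1+\dots+t_n)\prod_{i\ge1}f_i(t_i)\,dt$ does not decrease when every function is replaced by its symmetric decreasing rearrangement.

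Fix a coordinate $j$. In every $A_i$, replace each fiber in direction $j$ by the centered interval of the same length, and replace $c_j$ by $0$. This preserves the volumes and the joint law of all the other coordinates. Condition on those coordinates, and apply the inequality with $f_0$ the indicator of an interval centered at $c_j$. It shows that $|\sum_iU_{ij}-c_j|$ becomes stochastically smaller. So the expected norm does not increase.

Do this for $j=1,\dots,d$. Each step preserves the reflection symmetries created earlier. We may thus assume that $c=0$ and $U_{ij}=\varepsilon_{ij}|U_{ij}|$, where the $\varepsilon_{ij}$ are independent uniform signs, independent of the absolute values.

The function $\Phi(a)=\mathbb E\|(\sum_i\varepsilon_{ij}a_{ij})_j\|$ of an $n\times d$ matrix is convex and invariant under permutations of the rows and of the columns. By Jensen's inequality, $\mathbb E\|\sum_iU_i\|\ge\bar a\,\mathbb E\|S\|$, where $\bar a$ is the average of the numbers $\mathbb E|U_{ij}|$. Finally, the Laplace law maximizes differential entropy for a given first absolute moment, so
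$$nd\ln V=h(U_1,\dots,U_n)\le\sum_{i,j}\ln\big(2e\,\mathbb E|U_{ij}|\big)\le nd\ln(2e\bar a).\qquad\square$$

**Lemma 6.2.** $\mathbb E\|S\|\ge n\|w\|/8$.

*Proof.* Fix $k$, and take $k$ disjoint groups of $N=\lfloor d/k\rfloor$ coordinates. Let $t=\min\{n,1+\lfloor\log N\rfloor\}$, which is at least $nw_k^2/2$. In each coordinate, split the $n$ summands into $t$ batches of size at least $n/(2t)$. Each batch sum is an independent uniform sign times its absolute value. By Khintchine's inequality, that absolute value has mean at least $\sqrt{n/(4t)}$.

In a given coordinate, all $t$ signs agree with probability $2^{1-t}\ge1/N$. So each group contains such a coordinate with probability at least $1/2$. For the first such coordinate, $|S_j|$ has conditional mean at least $\sqrt{nt}/2$. Hence
$$\mathbb E\operatorname{top}_k(S)\ge\frac{k\sqrt{nt}}4\ge\frac{knw_k}{4\sqrt2}.$$
On the other hand, $\frac1k\sum_{j\le k}\ln(ed/j)\le2\ln(ed/k)$, and concavity gives $\operatorname{top}_k(w)\le\sqrt2\,kw_k$. Thus $\operatorname{top}_k(\mathbb ES^*)\ge\operatorname{top}_k(nw/8)$ for every $k$.

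By the dominance theorem of Fan (1951), an inequality that holds for every $\operatorname{top}_k$ holds for every symmetric norm. So $\mathbb E\|S\|\ge\|\mathbb ES^*\|\ge n\|w\|/8$. □

To finish, let the inputs be independent and uniform on $[-1/d,1/d]^d\subset\mathcal B_{L_1}$, and fix all the randomness of the protocol. Given the messages, the inputs are independent and uniform on some sets $A_i$. The product $\prod_i\operatorname{vol}A_i$ is $(2/d)^{nd}$ times the probability of those messages. The messages have entropy at most $ndR$, so $\mathbb E\log V\ge\log(2/d)-R$, and therefore $\mathbb EV\ge2^{1-R}/d$. Lemmas 6.1 and 6.2, with $c=n\hat\mu$, give
$$\mathbb E\|\hat\mu-\mu\|\ge\frac{2^{-R}\|w\|}{8ed}.$$
Averaging over the randomness of the protocol and squaring proves the lower bound. □
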